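# A Direct Convergence Proof for the Data-Driven Iterative Linear Quadratic Method at Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained convergence proof for the data-driven iterative linear quadratic method of Possieri, Incremona, Calafiore and Ferrara. Examples show that their convergence theorem is false without further hypotheses, so we prove a corrected form, with the same smoothness and number of experiments. Suppose that the cost has a unique global minimizer, that its Hessian there is positive definite, and that the Jacobians of the dynamics along the optimal trajectory have full row rank. Then the iteration, continued indefinitely, converges almost surely from every nearby initial guess, provided that the perturbations are drawn independently from a fixed law with full support near zero. For any nondegenerate local minimizer, a geometric condition on the samples yields contraction up to an error proportional to the sampling radius.**

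***Index Terms*—Data-driven control, dynamic programming, convergence, constrained least squares.**

## I. Introduction

Nonlinear optimal control problems are often solved by improving a trajectory through quadratic models of the cost-to-go. Differential dynamic programming (DDP) [1] and iterative linear quadratic (LQ) control [2] obtain these models from derivatives of the dynamics. Quadratic convergence of DDP was proved in [3] by comparison with Newton's method, and in [4] through the principle of optimality. A concise analysis of the Gauss–Newton variants, including iterative LQ control, appears in [5]. All these analyses use exact derivatives.

When no model is available, quadratic Q-factors can instead be fitted to experiments [6], [7]. The main theorem of Possieri, Incremona, Calafiore and Ferrara [7, Thm. 3] asserts that their method converges locally to a solution of the tracking problem, given enough experiments and sufficiently small perturbations. Its proof rests on the Riccati solution of a stochastic LQ problem, an unbiasedness theorem, a sample complexity result, an identification with Newton's method, and Kantorovich's theorem. It does not estimate the regression error caused by the nonlinearity.

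The unqualified assertion is false, and we do not claim it. Section IV shows that the method may be undefined near a degenerate minimizer, may stall under arbitrarily small perturbations, and may almost surely fail to converge to a nonglobal local minimizer. We therefore state two hypotheses that correspond to tacit requirements of the argument in [7]: a nonsingular Hessian, needed for Kantorovich's theorem, and a rank condition, needed for the regressions. Under them, and with independent, identically distributed perturbations of full support near zero, Theorem 1 gives almost sure local convergence to a unique global minimizer. It retains the $C^2$ dynamics, sample count, constrained regression and fixed sampling radius of [7].

In contrast with [3]–[5] and [7], our proof does not track the error from one iterate to the next. In absolute coordinates, the proposed control depends only on the experiments, and the cost never increases. It is thus enough to exhibit open sets of experiments that propose nearly optimal controls. This takes two elementary lemmas, with no Riccati equation, statistical estimate, Newton comparison or result from [7].

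Several ingredients are borrowed. Poised sample sets and their rescaling are standard in derivative-free optimization [8]. The final probabilistic step is the classical argument for random search [9], and backward induction near the optimum is in the spirit of [4]. We are not aware of an earlier source for Lemma 1, which handles the semidefinite constraint.

## II. Approximation by Convex Quadratics

### A. Constrained least squares

Let $n,m\ge1$, and let $\mathcal P$ be the space of *quadratics*, that is, polynomials of degree at most two on $\mathbb R^{n+m}$. As in [7], assume throughout that

$$S\ \ge\ \dim\mathcal P=\tfrac12(n+m+1)(n+m+2).\tag{1}$$

A *design* is a list $E=(e^{(1)},\dots,e^{(S)})$ of points of $\mathbb R^{n+m}$. Write $\|w\|_E^2=\sum_i w(e^{(i)})^2$. The design is *poised* if no nonzero quadratic vanishes on it, which is an open condition.

For poised $E$ and any function $q$, let $F(E,q)$ be the convex quadratic $g$ that minimizes $\|g-q\|_E$. It exists and is unique, being a projection onto a closed convex cone. It also depends continuously on $E$ and on the values $q(e^{(i)})$. Indeed, comparison with $g=0$ bounds the minimizers locally, and every limit of minimizers is a minimizer.

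Convexity is unaffected by translations, positive rescalings and the addition of affine functions. Hence, for affine $a$, a point $c$ and $r>0$,

$$F(c+rE,q)(z)=a(z)+r^2F(E,\hat h)\Big(\frac{z-c}{r}\Big),\qquad \hat h(e)=\frac{(q-a)(c+re)}{r^2}.\tag{2}$$

### B. Designs that do not underestimate curvature

Call a poised design $E$ *majorizing* if $F(E,h)-h$ is convex for every $h\in\mathcal P$. Our first lemma finds such designs close to a sphere.

**Lemma 1** (Majorizing designs)**.** *If $X_1,\dots,X_S\subset\mathbb R^n$ are nonempty and open, then $\prod_i(X_i\times\mathbb R^m)$ contains a nonempty open set of majorizing designs.*

*Proof.* Let $\rho(e)=|e|^2-L^2$, with $L$ so large that the sphere $\rho=0$ meets every $X_i\times\mathbb R^m$. A quadratic vanishing on one of these pieces of the sphere vanishes on the whole sphere, by analyticity and connectedness. Comparing its values at $e$ and $-e$ then shows that it is a multiple of $\rho$.

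We can therefore choose $e^{(i)}$ in the $i$-th piece, one point at a time, so that the space of quadratics vanishing at the chosen points shrinks until it equals $\mathbb R\rho$. By (1), this happens within the first $S-1$ points.

Fix a norm $\mu$ on $\mathcal P$, scaled so that $\mu(w)\rho-w$ is always convex. Let $K$ consist of the quadratics with $\mu(w)=1$ whose Hessian is neither positive definite nor negative definite. This set is compact and disjoint from $\mathbb R\rho$, so our design satisfies

$$\|\rho\|_E<\min_{w\in K}\|w\|_E.\tag{3}$$

Moving $e^{(S)}$ slightly off the sphere preserves (3) and makes the design poised. Thus the poised designs satisfying (3) form a nonempty open subset of the given product.

Take such a design and $h\in\mathcal P$, and let $w=F(E,h)-h$. Adding a convex quadratic to the fit keeps it feasible, so

$$\|w\|_E\le\|v\|_E\quad\text{whenever } v\in\mathcal P \text{ and } v-w \text{ is convex}.$$

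If $w$ is concave, the choice $v=0$ gives $w=0$. If $w$ is neither concave nor convex, then $w/\mu(w)\in K$, and the choice $v=\mu(w)\rho$ contradicts (3). Hence $w$ is convex. □

## III. Convergence of Data-Driven Iterative LQ Control

### A. Tracking problem and algorithm

Consider the system $\xi_{k+1}=f_k(\xi_k,\nu_k)$, with $\xi_0$ given and $f_k:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ of class $C^2$. An input sequence $\nu=(\nu_0,\dots,\nu_{N-1})$ determines the pairs $z_k(\nu)=(\xi_k,\nu_k)$ and the cost

$$\Phi(\nu)=\sum_{k=0}^{N-1}\ell_k(z_k)+\ell_N(\xi_N).$$

Here $\ell_k(x,u)=(x-\xi_k^\diamond)^\top W_k(x-\xi_k^\diamond)+u^\top R_ku$ and $\ell_N(x)=(x-\xi_N^\diamond)^\top W_N(x-\xi_N^\diamond)$, where $\xi^\diamond$ is the reference, $W_k\succeq0$ and $R_k\succ0$.

A *batch* $b=(\xi_0^{(i)},\nu^{(i)})_{i=1}^S$ lists the initial states and inputs of $S$ experiments. Their state-input pairs at time $k$ form a design $Z_k(b)$. Let $b(\nu)$ be the batch that repeats $(\xi_0,\nu)$, and let $\|b\|$ be the largest Euclidean norm of the blocks $\xi_0^{(i)},\nu_k^{(i)}$.

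---

**Algorithm 1** One pass of [7, Alg. 2], in absolute coordinates

**Input:** current control sequence $\bar\nu$

1. Draw a perturbation $\Delta$ and perform the experiments $b=b(\bar\nu)+\Delta$.
2. Set $\hat V_N=\ell_N$. For $k=N-1,\dots,0$, set

$$\hat q_k=\ell_k+\hat V_{k+1}\circ f_k,\qquad \hat Q_k=F(Z_k(b),\hat q_k),$$

$$\hat\pi_k(x)=\operatorname*{argmin}_u\hat Q_k(x,u),\qquad \hat V_k(x)=\hat Q_k(x,\hat\pi_k(x)).$$

3. Let $T(b)$ be the input sequence generated from $\xi_0$ by the feedback $\nu_k=\hat\pi_k(\xi_k)$.
4. If $\Phi(T(b))<\Phi(\bar\nu)$, replace $\bar\nu$ by $T(b)$.

---

The regression in [7, Eq. (20)] is written in deviations from the current trajectory, which makes no difference by (2). It also imposes $\nabla^2_{uu}\hat Q_k\succ0$. Call a batch *regular* if every $Z_k(b)$ is poised and every fit above satisfies this strict inequality. The fits are then the unique solutions of the regressions in [7]. By continuity of $F$ and backward induction, regular batches form an open set on which $T$ is continuous.

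Other batches may be discarded, or may supply a candidate to Step 4 by any measurable rule. The loop printed in [7] repeats passes until one succeeds. Convergence concerns repeated use of that loop, so we let the passes continue indefinitely.

A *nondegenerate minimizer* is a point with zero gradient and positive definite Hessian. Writing $z_k^\star=(\xi_k^\star,\nu_k^\star)=z_k(\nu^\star)$, we use the following hypotheses.

- **(A1)** The sequence $\nu^\star$ is a nondegenerate minimizer of $\Phi$.
- **(A2)** The Jacobian $Df_k(z_k^\star)$ has rank $n$ for $0\le k\le N-2$.
- **(A3)** The perturbations of successive passes are independent and identically distributed. For some $\varepsilon>0$, every nonempty open subset of $\{\|\Delta\|<\varepsilon\}$ has positive probability.

If (A2) fails, the states of the linearized system lie in a hyperplane at some stage, so its regressors cannot have the full rank used in [7, Cor. 3]. The condition holds automatically when $f_k$ is the flow of a smooth differential equation under a held input. The uniform law on $\{\|\Delta\|\le\varepsilon\}$ satisfies (A3) for every $\varepsilon>0$.

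### B. Convergence

Raising the curvature of a Q-factor cannot destroy a nondegenerate minimum. The next lemma applies this observation at each stage. Sequence indices are suppressed, and convergence of polynomials means convergence of their coefficients.

**Lemma 2** (Consistency)**.** *Assume* (A1)*. Consider a sequence of batches with $Z_k(b)=c_k+r\hat E_k$ for every $k$, where $r\to0^+$, $c_k\to z_k^\star$, and $\hat E_k$ tends to a majorizing design $E_k$. Then the batches are eventually regular, and $T(b)\to\nu^\star$.*

*Proof.* We show by backward induction that $\hat V_k$ is eventually defined and tends to a quadratic $V_k$, and that $(\nu_0^\star,\dots,\nu_{k-1}^\star)$ is a nondegenerate minimizer of

$$\Phi_k(\nu_0,\dots,\nu_{k-1})=\sum_{j<k}\ell_j(z_j)+V_k(\xi_k).$$

The last claim is void for $k=0$. For $k=N$, it is (A1).

Suppose that the claims hold for $k+1$. Then $\hat q_k\to q_k:=\ell_k+V_{k+1}\circ f_k$ in $C^2$ on compact sets. The design $\hat E_k$ is eventually poised, so we may apply (2) to $\hat q_k$, with $a$ its first-order Taylor polynomial at $c_k$. By Taylor's formula, $\hat h$ tends to $h(e)=\frac12e^\top\nabla^2q_k(z_k^\star)e$ uniformly on bounded sets. Hence $\hat g:=F(\hat E_k,\hat h)\to F(E_k,h)$, and (2) gives

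$$\hat Q_k(c_k)=\hat q_k(c_k)+O(r^2),\qquad \nabla\hat Q_k(c_k)=\nabla\hat q_k(c_k)+O(r),\qquad \nabla^2\hat Q_k=\nabla^2\hat g.\tag{4}$$

Thus $\hat Q_k$ tends to a quadratic $Q_k$. Since $E_k$ is majorizing,

$$\nabla(Q_k-q_k)(z_k^\star)=0,\qquad G_k:=\nabla^2(Q_k-q_k)(z_k^\star)\succeq0.\tag{5}$$

By (5) and the chain rule, $(\nu_0^\star,\dots,\nu_k^\star)$ is still a nondegenerate minimizer of

$$\Psi=\Phi_{k+1}+(Q_k-q_k)(z_k)=\sum_{j<k}\ell_j(z_j)+Q_k(\xi_k,\nu_k).$$

The input $\nu_k$ enters $\Psi$ only as the second argument of $Q_k$. Therefore $\nabla_{uu}^2Q_k\succ0$, and the affine map $\pi_k(x)=\operatorname{argmin}_uQ_k(x,u)$ satisfies $\pi_k(\xi_k^\star)=\nu_k^\star$. It follows that eventually $\nabla_{uu}^2\hat Q_k\succ0$, that $\hat\pi_k\to\pi_k$, and that $\hat V_k\to V_k:=Q_k(\cdot,\pi_k(\cdot))$.

Now $\Phi_k$ is the restriction of $\Psi$ to the $C^2$ graph $\nu_k=\pi_k(\xi_k)$, which passes through the minimizer. Such a restriction preserves a zero gradient and a positive definite Hessian, completing the induction.

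Finally, the feedback laws $\pi_k$ generate $\nu^\star$ from $\xi_0$, so $T(b)\to\nu^\star$ by continuity. □

We can now prove the corrected form of [7, Thm. 3].

**Theorem 1** (Almost sure convergence)**.** *Assume* (1) *and* (A1)–(A3)*, and repeat Algorithm 1 indefinitely.*

*(i) There is a neighborhood $U$ of $\nu^\star$ such that, with probability one, if the iterates eventually remain in $U$, then they converge to $\nu^\star$.*

*(ii) If $\nu^\star$ is the unique global minimizer of $\Phi$, then, from every initial guess sufficiently close to $\nu^\star$, the iterates converge to $\nu^\star$ with probability one.*

*Proof.* We first choose a direction $\delta=(x_0^{(i)},u_0^{(i)},\dots,u_{N-1}^{(i)})_{i=1}^S$ in which to perturb $b(\nu^\star)$. It determines designs $E_k=(e_k^{(i)})_{i=1}^S$ through

$$e_k^{(i)}=(x_k^{(i)},u_k^{(i)}),\qquad x_{k+1}^{(i)}=Df_k(z_k^\star)e_k^{(i)}.$$

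Let $k<N$, and suppose that $E_0,\dots,E_{k-1}$ are majorizing on a nonempty open set $\Omega_k$ of values of $(x_0^{(i)},u_0^{(i)},\dots,u_{k-1}^{(i)})_i$. For $k=0$, take the whole space. By (A2), the linear map from these variables to $(x_k^{(i)})_i$ is onto, hence open. The image of $\Omega_k$ thus contains a product $\prod_iX_i$ of nonempty open sets. Let $\Omega_{k+1}\subset\Omega_k\times(\mathbb R^m)^S$ be the set on which $E_k$ lies in the open set supplied by Lemma 1. It is nonempty and open. For $\delta\in\Omega_N$, all the $E_k$ are majorizing.

For this $\delta$ we have $Z_k(b(\nu^\star)+r\delta)=z_k^\star+r(E_k+o(1))$ as $r\to0^+$. Fix $\alpha>0$. Lemma 2 and the continuity of $T$ give a nonempty open set $\mathcal O$ of regular batches on which

$$\|b-b(\nu^\star)\|<\varepsilon/2,\qquad \Phi(T(b))<\Phi(\nu^\star)+\alpha.$$

Let $U$ be a closed ball about $\nu^\star$, of radius at most $\varepsilon/2$ and independent of $\alpha$, on which $\nu^\star$ is the only minimizer of $\Phi$. The function $\bar\nu\mapsto\Pr[b(\bar\nu)+\Delta\in\mathcal O]$ is positive on $U$ by (A3), and lower semicontinuous by Fatou's lemma. It is therefore at least some $p>0$ on $U$.

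Starting from any given pass, the probability that $t$ consecutive passes begin in $U$ and all miss $\mathcal O$ is at most $(1-p)^t$. So, almost surely, a run that eventually remains in $U$ draws a batch in $\mathcal O$. By Step 4, its cost stays below $\Phi(\nu^\star)+\alpha$ from then on. Taking $\alpha=1,\frac12,\frac13,\dots$ shows that its cost tends to $\Phi(\nu^\star)$, and compactness of $U$ gives (i).

For (ii), note that $\Phi(\nu)\to\infty$ as $|\nu|\to\infty$, because $R_k\succ0$. Hence $\beta:=\inf_{\nu\notin U}\Phi(\nu)>\Phi(\nu^\star)$. The set $\{\Phi<\beta\}$ is a neighborhood of $\nu^\star$ contained in $U$, and Step 4 prevents the iterates from leaving it. Now apply (i). □

*Remark 1* (Several solutions). If every global minimizer satisfies (A1) and (A2), then there are finitely many, since they are isolated and form a compact set. Taking $U$ to be the union of their balls, the same proof shows that a run started close enough to one of them almost surely approaches the set of global minimizers. △

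Theorem 1 gives no rate, since $p$ may be very small. The following complement is deterministic and also covers nonglobal minimizers. Let $H=\nabla^2\Phi(\nu^\star)$ and $|v|_H=(v^\top Hv)^{1/2}$.

**Corollary 1** (Contraction for majorizing designs)**.** *Assume* (A1)*, and let $\mathcal E$ be a compact set of majorizing designs. There are $\theta\in(0,1)$ and $C,\eta>0$ with the following property. If $|\bar\nu-\nu^\star|_H\le\eta$, $0<r\le\eta$, and $Z_k(b)\in z_k(\bar\nu)+r\mathcal E$ for every $k$, then $b$ is regular and*

$$|T(b)-\nu^\star|_H\le\theta|\bar\nu-\nu^\star|_H+Cr.$$

*Proof.* Otherwise, take counterexamples with $\theta=1-1/t$, $C=t$ and $\eta=1/t$, where $t\to\infty$. Along a subsequence, Lemma 2 applies with $c_k=z_k(\bar\nu)$. The batches are thus eventually regular, and $\nu^+:=T(b)\to\nu^\star$.

Telescoping along any trajectory, as in the performance difference identity [10], gives

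$$\Phi(\nu)+\sum_{k<N}(\hat Q_k-\hat q_k)(z_k)=\hat V_0(\xi_0)+\sum_{k<N}\big(\hat Q_k(z_k)-\hat V_k(\xi_k)\big).$$

Each term of the last sum is nonnegative and vanishes at $\nu^+$. The gradient of the left side therefore vanishes there. By (4) and (5), this reads

$$(H+o(1))(\nu^+-\nu^\star)+(G+o(1))(\nu^+-\bar\nu)=O(r),$$

where $G=\sum_kDz_k(\nu^\star)^\top G_kDz_k(\nu^\star)\succeq0$. Hence

$$\nu^+-\nu^\star=\big((H+G)^{-1}G+o(1)\big)(\bar\nu-\nu^\star)+O(r).$$

The matrix $(H+G)^{-1}G=I-(H+G)^{-1}H$ is self-adjoint for the inner product defined by $H$, with eigenvalues in $[0,1)$. This contradicts the choice of counterexamples for large $t$. □

*Remark 2* (Stopping at a rejection). Since $\Phi(\nu)-\Phi(\nu^\star)=(\frac12+o(1))|\nu-\nu^\star|_H^2$, for small $\eta$ these candidates are accepted whenever $|\bar\nu-\nu^\star|_H\ge2Cr/(1-\theta)$. With such batches, the error decreases geometrically to $O(r)$ before the first rejection. Under (A2), the batches $b(\bar\nu)+r\delta$, with $\delta$ as in the proof of Theorem 1, qualify for a suitable $\mathcal E$. △

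## IV. Examples

The examples below explain why the statement in [7] needs correction. Both have $N=n=1$, $\xi_0=0$, zero reference, $W_0=0$, $W_1=1$ and $R_0=I$. In particular, (A2) is void.

*Example 1* (Degenerate minimizer). Let $m=2$, $\nu=(v,w)$ and $f_0(\xi,\nu)=\varphi(w)$. Choose $\varphi$ smooth with $\varphi(w)^2\ge1-w^2$, and with equality for $|w|\le\frac12$. The origin is a global minimizer, and $\Phi=1+v^2$ near it.

Start nearby with $v\ne0$, and use uniform perturbations of any sufficiently small radius. The design is almost surely poised, and its only exact quadratic fit is $1+v^2$, whose input Hessian is singular. Adding small positive multiples of $w^2$ shows that the regression in [7] has infimum zero, which is not attained. The method produces no candidate, so (A1) cannot simply be deleted. △

*Example 2* (Stalling and escape). Let $m=1$ and $f_0(\xi,\nu)=3\nu(\nu-1)$. Then

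$$\Phi(\nu)=\nu^2+9\nu^2(\nu-1)^2,\qquad \Phi'(\nu)=2\nu(3\nu-2)(6\nu-5).$$

Both the unique global minimizer $0$ and the local minimizer $5/6$ are nondegenerate.

For any $\nu^\circ,a\in\mathbb R$, there are regular batches arbitrarily close to $b(\nu^\circ)$ with $T(b)=a$. To see this, let $\psi(\nu)=\Phi(\nu)-(\nu-a)^2-\kappa$, with $\kappa$ chosen so that $\psi(\nu^\circ)=0$. The polynomials $1,\nu,\nu^2,\psi,\nu\psi,\psi^2$ have distinct degrees, so every arc of the curve $\xi=\psi(\nu)$ contains a poised design. On that curve, the data agree with the convex quadratic $(\nu-a)^2+\xi+\kappa$. This is therefore the fit, and $T(b)=a$.

First take $\nu^\circ=\bar\nu\ne0$ close to $0$, and $a=1$. The resulting batch and all nearby batches are rejected. Repeating it stalls the method, however small the perturbation bound, so convergence cannot hold for all small perturbations. Under (A3), stopping at the first rejection returns a nonoptimal control with positive probability.

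Next take $\nu^\circ=5/6$ and $a=0$. This gives open sets of batches, arbitrarily close to $b(5/6)$, whose candidates cost less than $\Phi(5/6)$. As in the proof of Theorem 1, under (A3) a run remaining near $5/6$ almost surely draws such a batch. Hence the probability of converging to $5/6$ is zero, and part (ii) does not extend to all nondegenerate local minimizers. △

Some condition like (A2) is also needed to make the regressions unambiguous: if $N=2$ and $f_0\equiv0$, then $Z_1(b)$ is never poised. We do not know whether a suitable rule for choosing among multiple fits would make (A2) unnecessary.

## V. Conclusions

We proved a corrected form of the convergence theorem of [7]. With a positive definite Hessian, Jacobians of full row rank, and independent perturbations from a fixed law of full support near zero, the repeated iteration converges locally and almost surely to a unique global minimizer. The proof uses three facts: suitable samples near a sphere prevent the fit from losing curvature, added curvature preserves a nondegenerate minimum, and random sampling eventually produces such samples. For other nondegenerate local minimizers, majorizing designs give contraction up to the order of the sampling radius. A rate for unrestricted random sampling is not addressed here.
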